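# How Long Do Labels Last? Matching without an Invariant Mechanism in Gaussian Linear Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant matching predicts an intervened response from unlabeled data by using children whose assignments never change. We ask how long prediction remains possible when no assignment is permanent. A Gaussian linear causal model on a known graph, in which the response has at least two children, passes through a sequence of environments. The initial model is known, and each later environment provides $m$ unlabeled samples. At each step one announced child keeps its assignment, and all other assignments may change. The parameters stay in a compact set of generic values, and each step is bounded by a small constant. We show that the number of steps over which the optimal predictor can be followed is $\Theta(m)$, $\Theta(m^{1/3})$, $\Theta(\log m)$, or zero. An explicit linear system determines the answer for every graph, and all four cases occur with three predictors. If only one announced assignment changes at a time, the two middle cases disappear.

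**Index Terms.** Distribution generalization, invariant matching, structural causal model, gradual domain adaptation, minimax risk.

## 1. Introduction

Suppose that a predictor of $Y$ from $X=(X_1,\dots,X_d)^\top$ is trained once and then used in a sequence of environments where $Y$ is never observed. Causal methods for this task rely on a part of the model that stays fixed. In invariant causal prediction and stabilized regression, this is a conditional distribution or a conditional mean of $Y$ [4], [5]. Du and Xiang [1] showed that the assignment of $Y$ may itself change. The change reaches the children of $Y$, so regressions among the predictors reveal it. Their *invariant matching property* has been extended to more general interventions [2] and to classification [3]. Shift interventions are treated in [6].

These results use one relation that holds in all environments. Over a long period there may be no such relation. For example, every instrument that measures $Y$ is eventually replaced, although not all on the same day. One can then match consecutive environments and pass the calibration from child to child. The question is how the errors of these matchings accumulate.

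We answer this question for every acyclic graph in which $Y$ has at least two children. We assume Gaussian noise, a known graph, generic parameters, steps bounded by a small constant, and knowledge of one unchanged child at each step. With $m$ unlabeled samples per environment, the minimax excess error after $T$ steps has one of four forms, each capped at a constant.

| Type of graph | Excess error | Lifetime of the initial labels |
|---|---|---|
| I | $T/m$ | $\Theta(m)$ |
| II | $T^3/m$ | $\Theta(m^{1/3})$ |
| III | $e^{\Theta(T)}/m$ | $\Theta(\log m)$ |
| IV | constant | $0$ |

In types I–III, each single step can be solved at the parametric rate. Guarantees for one test environment therefore cannot distinguish these types. Yet two conditionally independent measurements of $Y$ give type II, and a third measurement gives type I.

In gradual domain adaptation, Kumar, Ma and Liang [7] bound the error of self-training by a quantity exponential in $T$. Wang, Li and Zhao [8] obtain a bound linear in $T$ that contains the total distance traveled by the distribution. Their models differ from ours. Our lower bounds hold for all estimators, and our upper bounds vanish as $m\to\infty$ for any fixed distance traveled. Online label shift [9] keeps the law of $X$ given $Y$ fixed forever.

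## 2. Background and Problem Formulation

In environment $n=0,\dots,T$, the variables follow the structural causal model (SCM)

$$
X=\gamma^nY+B^nX+\varepsilon_X,\qquad Y=(\beta^n)^\top X+\varepsilon_Y ,
$$

on a fixed, known, acyclic graph $\mathcal G$. The noises are independent centered Gaussians whose positive variances may depend on $n$. Fix a topological order, and let $X_1,\dots,X_p$ be the children of $Y$ in that order. We assume $p\ge2$, and change signs so that $\gamma_1,\dots,\gamma_p>0$.

Each assignment involving $Y$ says that a linear form $u_j^\top X$ equals $Y$ plus noise of variance $s_j$:

$$
u_0=\beta,\quad s_0=\operatorname{Var}(\varepsilon_Y),\qquad
u_j=\frac{e_j-B_{j\cdot}^\top}{\gamma_j},\quad s_j=\frac{\operatorname{Var}(\varepsilon_{X_j})}{\gamma_j^2}\quad(1\le j\le p).
$$

We call $\theta_j=(u_j,s_j)$ *mechanism $j$* and write $\theta=(\theta_0,\dots,\theta_p)$. The graph restricts the support of $u_j$ to a set $F_j$. The set $F_0$ indexes the parents of $Y$. For $j\ge1$, $F_j$ indexes $X_j$ and its parents other than $Y$. Put $\bar F_j=F_0\cup\dots\cup F_j$ and $S=F_0\cap\dots\cap F_p$, and note that $j\notin\bar F_{j-1}$. The assignments of the remaining predictors may vary arbitrarily in a fixed compact set.

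Define

$$
w_j=\frac{u_j}{s_j},\quad W_j=\sum_{i=0}^jw_i,\quad P_j=\Big(\sum_{i=0}^j\frac1{s_i}\Big)^{-1},\quad \mu_j=P_jW_j,\quad
\phi_j=\frac{u_j-\mu_{j-1}}{\sqrt{s_j+P_{j-1}}}.
$$

Completing squares, as in the Kalman filter, gives

$$
\sum_{j=0}^p\frac{(u_j^\top x-y)^2}{s_j}=\frac{(y-\mu_p^\top x)^2}{P_p}+\sum_{j=1}^p(\phi_j^\top x)^2 .
$$

Hence $\mathsf E[Y\mid X]=\mu_p^\top X$. Also, $\phi_j^\top X$ is the standardized residual of $X_j$ on the preceding predictors, a regression of the kind used in [1]. Given the remaining assignments, the law of $X$ and $\phi(\theta)=(\phi_1,\dots,\phi_p)$ determine each other. We call two parameters *equivalent* if they have the same $\phi$.

**Assumption 1.** For each $n\ge1$ the learner is told an index $j_n\in\{1,\dots,p\}$, the *relay*, such that $\theta^n_{j_n}=\theta^{n-1}_{j_n}$.

**Assumption 2.** All $\theta^n$ lie in a compact set $\Theta$ with nonempty interior, and $|\theta^n-\theta^{n-1}|\le\eta$.

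The learner knows $\theta^0$, which represents the labeled training data, and receives $m$ independent samples of $X$ from each environment $n\ge1$. The minimax risk is

$$
\mathcal R(m,T)=\inf_{\hat\mu}\ \sup\ \mathsf E\,|\hat\mu-\mu_p(\theta^T)|^2 ,
$$

where the supremum is over all deterministic paths and relays satisfying the assumptions. Up to constants, this is the excess mean square error of $\hat\mu^\top X$. The *lifetime* is the largest $T$ for which $\mathcal R(m,T)$ is below a fixed, sufficiently small constant.

**Remark 1.** The set $\Theta$ may be large, and $\eta$ does not shrink with $m$ or $T$. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the graph, the compact sets and $\eta$, but not on $m$ or $T$.

## 3. The Lifetime of a Matching

### 3.1 A Motivating Example

**Example 1.** Let $Z,N_Y,N_1,N_2$ be independent standard normal variables, and

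$$
Y=\alpha Z+N_Y,\qquad X_1=Y+Z+N_1,\qquad X_2=Y+X_1+N_2 .
$$

For $\xi\ge0$ and $b=\xi(\alpha-1)/2$, consider a second SCM:

$$
Y'=(\alpha+b)Z+N_Y,\quad X_1=Y'+(1-b)Z+N_1,\quad
X_2=\frac{Y'}{1+\xi}+\Big(1+\frac{\xi}{2(1+\xi)}\Big)X_1+N_2',
$$

with $\operatorname{Var}N_2'=\frac32-\frac1{2(1+\xi)^2}$. The law of $(Z,X_1)$ is unchanged. In both models, $X_2$ given $(Z,X_1)$ has mean $\frac32X_1+\frac{\alpha-1}2Z$ and variance $\frac32$. So unlabeled data cannot separate them. However, the optimal coefficient of $X_2$ is $1/(3(1+\xi))$.

Let $\alpha$ alternate between $3$ and $2$. Use relay $X_1$ on the way down and relay $X_2$ on the way up. The assignment of $X_1$ depends only on $b$, so the first step preserves $b$ and doubles $\xi$. The assignment of $X_2$ depends only on $\xi$, so the second step preserves $\xi$ and doubles $b$. An undetectable discrepancy of order $m^{-1/2}$ thus reaches constant size in $O(\log m)$ steps.

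### 3.2 Characterization of the Graphs

For $t\in\mathbb R^p$, set $t_0=0$ and

$$
L_j(t)=\sum_{0\le i<j}(t_i+t_j)\,w_i,\qquad \ell_j(t)=\sum_{0\le i<j}\frac{t_i+t_j}{s_i}\qquad(0\le j\le p).
$$

Let $\mathcal N$ be the space of solutions $t$ of

$$
L_j(t)_v=L_k(t)_v\qquad\text{for all }0\le j<k\le p\text{ and }v\notin F_j\cup F_k. \tag{1}
$$

As Lemma 2 shows, $\mathcal N$ describes the first-order errors in the children's noise levels that leave the law of $X$ unchanged. A nonzero $t$ is *hidden from child $j$* if $t_j=0$ and $L_k(t)-L_j(t)$ is supported on $F_k$ for every $k=0,\dots,p$.

We call $\theta$ *regular* if the following hold.

- **(R1)** $u_{j,v}\ne0$ for $v\in F_j$, and $W_{j,v}\neq0$ for $v\in\bar F_j$.
- **(R2)** For every set of mechanisms, the Jacobian of $\phi$ with respect to that set has the largest rank that it attains on $\mathcal G$.
- **(R3)** A vector in $\{0,\pm1\}^p$ solves (1) at $\theta$ only if it does so at every parameter.

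Regular parameters form an open set whose complement lies in a proper algebraic set. At a regular parameter, define the type of $\mathcal G$ as follows.

- **Type I:** $\mathcal N=\{0\}$, or $p=2$ and $\mathcal N$ is spanned by $(1,1)$.
- **Type II:** $\mathcal G$ is not of type I, and $\mathcal N$ is spanned by one vector, which is $(1,0,\dots,0)$ or belongs to $\{\pm1\}^p$.
- **Type III:** $\mathcal G$ is not of type I or II, and no vector is hidden from any child.
- **Type IV:** some vector is hidden from some child.

A hidden vector belongs to $\mathcal N$ and has a zero entry. It is not a multiple of $t=(1,0,\dots,0)$, because this $t$ has $L_j(t)=w_1$ for $j\ge2$, and $w_1$ is not supported on $F_0$. So the types are disjoint. By Lemma 2, (R2) and (R3), the type is the same at all regular parameters. Gaussian elimination at a parameter drawn from a density finds it with probability one.

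**Theorem 1.** *Let $p\ge2$ and let $\Theta$ consist of regular parameters. For every sufficiently small $\eta>0$ there is $T_0$ such that, under Assumptions 1 and 2, for all $m\ge1$ and $T\ge T_0$,*

$$
\begin{array}{ll}
\text{type I:}&\mathcal R(m,T)\asymp\min\{1,T/m\},\\[2pt]
\text{type II:}&\mathcal R(m,T)\asymp\min\{1,T^3/m\},\\[2pt]
\text{type III:}&c\min\{1,e^{cT}/m\}\le\mathcal R(m,T)\le C\min\{1,e^{CT}/m\},\\[2pt]
\text{type IV:}&\mathcal R(m,T)\ge c .
\end{array}
$$

*The last bound holds for every $T\ge1$.*

**Example 2.** If no child is a parent of another child, then (1) with $v=i$ gives $t_i+t_j=0$ for all $1\le i<j$. For $p\ge3$ the graph is therefore of type I.

For $p=2$, an index in $F_0\setminus(F_1\cup F_2)$ imposes $t_1=t_2$, and an index in $F_1\setminus(F_0\cup F_2)$ imposes $t_1=-t_2$. There are no other equations. Type IV occurs exactly when $F_0\cup F_1\subseteq F_2$. Starting from the complete graph on $(Z,Y,X_1,X_2)$, we obtain all four types.

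| Edges deleted | Type |
|---|---|
| $Z\to X_1$ and $Z\to X_2$ | I |
| $X_1\to X_2$ | II |
| $Z\to X_2$ (Example 1) | III |
| none | IV |

The faster growth in types II and III needs simultaneous changes. The next theorem treats the sparsest case of the sparse mechanism shift hypothesis [10].

**Theorem 2.** *In the setting of Theorem 1, replace Assumption 1 by the condition that at most one of $\theta_0,\dots,\theta_p$ changes at each step.*

*(a) Suppose the learner is told which one may change. Then $\mathcal R\ge c$ if $\bar F_{p-1}\subseteq F_p$, and $\mathcal R\asymp\min\{1,T/m\}$ otherwise.*

*(b) Suppose the learner is not told. If the Jacobian of $\phi$ with respect to every pair of mechanisms is injective, then $\mathcal R\le CT^2/m$. Otherwise $\mathcal R\ge c$.*

We do not determine the exact rate in the first case of (b).

**Remark 2.** Identifiability of a single Gaussian model with one hidden variable is studied in [11], [12]. The equations $t_i+t_j=0$ underlie the odd-cycle conditions there. Error accumulation along a chain of calibrations is also familiar in test equating [13]. The new point is the classification of its minimax growth over all graphs.

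### 3.3 Equivalent Models

To compare $\theta$ with a nearby $\theta'$, put $q_0=\sqrt{s_0'/s_0}$ and $q_j=u'_{j,j}/u_{j,j}$ for $j\ge1$. Define

$$
t_j=s_j'/q_j-q_js_j,\qquad D_j=u_j'-q_ju_j .
$$

Then $t_0=0$, and the triple $(q_j,t_j,D_j)$ involves only mechanism $j$ of the two models. Let $Q_j(x)$ be the positive root $q$ of $qP_j-P_j'/q=x$, and put $\Delta_j(x)=\mu_j'-Q_j(x)\mu_j$. In the next lemma we allow $u_j'$ to be supported on $\bar F_j$. Such a $\theta'$ respects $\mathcal G$ exactly when every $D_j$ is supported on $F_j$.

**Lemma 1.** *The parameters $\theta,\theta'$ are equivalent if and only if*

$$
q_j=Q_{j-1}(t_j),\qquad D_j=\Delta_{j-1}(t_j)\qquad(1\le j\le p). \tag{2}
$$

*Thus $(q_0,D_0,t)$ smoothly parametrizes the equivalent $\theta'$ near $\theta$. The variances $s'_j$ and the functions $Q_j$ depend only on $(s,q_0,t)$. For an equivalent pair, with $\rho_j=Q_{j-1}(-t_j)$,*

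$$
Q_j(-t_j)=\rho_j,\qquad \mu_j'-\mu_{j-1}'=\rho_j(\mu_j-\mu_{j-1}), \tag{3}
$$

$$
Q_j(t_j)=q_j+t_j/s_j,\qquad \Delta_j(t_j)=D_j-t_jw_j, \tag{4}
$$

$$
q_j=q_0+\tfrac12\ell_j(t)+O(|t|^2),\qquad D_j=D_0-\tfrac12L_j(t)+O(|t|^2), \tag{5}
$$

$$
|\mu_p'-\mu_p|\ge c\max_j|\rho_j-1| . \tag{6}
$$

*The remainders in (5) are uniform for $(q_0,D_0)$ near $(1,0)$. Distinct equivalent parameters that share a mechanism have $\mu_p'\ne\mu_p$.*

*Proof.* Coordinate $j$ of $\phi_j'=\phi_j$ says that $s_j'+P_{j-1}'=q_j^2(s_j+P_{j-1})$. The full equation then says that $u_j'-\mu_{j-1}'=q_j(u_j-\mu_{j-1})$. These are the equations (2), which determine $\theta'$ recursively.

The quadratic equation for $Q_j$ gives

$$
Q_j(x)Q_j(-x)=P_j'/P_j,\qquad Q_j(x)-Q_j(-x)=x/P_j. \tag{7}
$$

With $\kappa_j=P_{j-1}/\sqrt{s_j+P_{j-1}}$, we have $\mu_j-\mu_{j-1}=\kappa_j\phi_j$ and $P_{j-1}-P_j=\kappa_j^2$. By (2) and (7), $\kappa_j'/\kappa_j=P_{j-1}'/(q_jP_{j-1})=\rho_j$. Hence

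$$
\rho_jP_j-P_j'/\rho_j=\rho_jP_{j-1}-P_{j-1}'/\rho_j=-t_j .
$$

This proves (3), and also $\Delta_j(-t_j)=\Delta_{j-1}(-t_j)$. Applying the second identity in (7) at indices $j$ and $j-1$ now gives (4).

Next, $Q_j(x)=Q_j(0)+x/(2P_j)+O(x^2)$ and $\Delta_j(x)=\Delta_j(0)-xW_j/2+O(x^2)$. Evaluating at $x=-t_j$ gives, up to $O(t_j^2)$,

$$
Q_j(0)-Q_{j-1}(0)=t_j/(2s_j),\qquad \Delta_j(0)-\Delta_{j-1}(0)=-t_jw_j/2 .
$$

Summing from $Q_0(0)=q_0$ and $\Delta_0(0)=D_0$, and using (2), gives (5).

Finally,

$$
\mu_p'-\mu_p=u_0'-u_0+\sum_{j=1}^p(\rho_j-1)\kappa_j\phi_j .
$$

On coordinates $1,\dots,p$, the vector $u_0'-u_0$ vanishes and the $\phi_j$ form an invertible triangular matrix. This gives (6). If $\mu_p'=\mu_p$, then all $\rho_j=1$, so $\mu_j'=\mu_j$ for all $j$ and $P_j'-P_j$ is constant in $j$. A shared mechanism $0$ gives $P'_0=P_0$. A shared mechanism $j\ge1$ gives $P'_{j-1}=P_{j-1}$ by (2). In both cases $\theta'=\theta$. ∎

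**Lemma 2.** *On parameters respecting $\mathcal G$, the kernel of the Jacobian $\mathrm d\phi$ consists of the vectors*

$$
\dot u_j=\dot q_ju_j+\dot D_j,\quad \dot s_j=2\dot q_js_j+t_j,\qquad
\dot q_j=\dot q_0+\tfrac12\ell_j(t),\quad \dot D_j=\dot D_0-\tfrac12L_j(t), \tag{8}
$$

*with each $\dot D_j$ supported on $F_j$. Its free parameters are $t\in\mathcal N$, $\dot q_0$ and $\dot D_{0,S}$. The map $(\phi,\theta_j)$ is an immersion if and only if no vector is hidden from child $j$.*

*Proof.* With the enlarged supports $\bar F_j$, the map $\phi$ is a submersion, because its derivative in $(u_1,\dots,u_p)$ is block triangular and invertible. Its kernel is then the tangent space of the fiber, which is (8) by (5).

Now impose the supports $F_j$. They require $\dot D_{0,v}=L_j(t)_v/2$ whenever $v\notin F_j$. These conditions are consistent exactly when (1) holds, and they leave only $\dot D_{0,S}$ free. Also, $\dot\theta_j=0$ means $t_j=0$, $\dot D_0=L_j(t)/2$ and $\dot q_0=-\ell_j(t)/2$. A nonzero solution exists exactly when some vector is hidden from $j$. ∎

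## 4. Algorithm

The vectors $\phi_j$ are rows of the inverse Cholesky factor of $\operatorname{Cov}(X)$. Extend this function from the compact set of possible covariances to a smooth, compactly supported function. Applying it to the sample covariance in environment $n$ gives an estimate $\hat\phi^n$. By Taylor's theorem, the independent errors $\omega^n=\hat\phi^n-\phi(\theta^n)$ satisfy

$$
|\mathsf E\omega^n|+\mathsf E|\omega^n|^2\le C/m. \tag{9}
$$

For types I and II, let $\chi_j(\theta)$ list the coordinates $u_{j,j}$ and $u_{j,S}$. If $\mathcal N\neq\{0\}$, let $\tau$ be its spanning vector from Section 3.2 and add one more coordinate. This coordinate is $s_j$ if $\tau_j\ne0$, and $u_{j,1}$ otherwise. In the latter case (1) forces $1\in F_j$.

**Algorithm 1 (Relayed Matching).** Fix a small $r>0$ and set $\hat\theta^0=\theta^0$. For $n=1,\dots,T$:

1. Compute $\hat\phi^n$ from the unlabeled sample.
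2. Let $\hat\theta^n$ minimize $|\phi(\theta)-\hat\phi^n|$ subject to $\chi_{j_n}(\theta)=\chi_{j_n}(\hat\theta^{n-1})$ and $|\theta-\hat\theta^{n-1}|\le r$.
3. If $\hat\theta^n$ is farther than $r$ from $\Theta$, stop and output $0$.

If the loop finishes, output $\mu_p(\hat\theta^T)$.

### 4.1 Upper Bounds for Types I and II

**Error coordinates.** For any nearby pair $\theta,\theta'$, define $z_j=(x_j,g_j)$ with $g_j=(q_j-1,D_{j,S})$ and $x_j$ as follows.

- If $\mathcal N=\{0\}$, omit $x_j$.
- If $\tau\in\{\pm1\}^p$, put $x_j=\tau_jt_j$.
- If $\tau=(1,0,\dots,0)$, put $x_1=t_1w_{1,1}$ and $x_j=-2D_{j,1}$ for $j\ge2$.

Given $\theta_j$, the vector $z_j$ is a smooth invertible function of $\chi_j(\theta')$, and it involves no other mechanism. By (R2), the fibers of $\phi$ are manifolds near $\Theta$. By Lemma 2, $z_j$ is a local coordinate system on the fiber through $\theta$.

Let $\theta'$ be a nearby point of this fiber. By (5), $t$ solves (1) up to $O(|t|^2)$, so $\operatorname{dist}(t,\mathcal N)\le C|t|^2$. If $\mathcal N=\{0\}$, then $t=0$ and all $z_j$ coincide. Otherwise $t=\xi\tau+O(\xi^2)$ for some $\xi$. Then every $x_j$ equals $\xi+O(\xi^2)$ when $\tau\in\{\pm1\}^p$, and $\xi w_{1,1}+O(\xi^2)$ when $\tau=(1,0,\dots,0)$. Therefore

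$$
x_k=x_j+O(x_j^2),\qquad g_k=g_j+O(|x_j|)\qquad(1\le j,k\le p). \tag{10}
$$

When $p=2$ and $\tau=(1,1)$, more is true. There is $v\in F_0\setminus(F_1\cup F_2)$, and (2) and (4) give $\Delta_1(t_2)_v=0=\Delta_1(t_1)_v$. Since $\mu_{1,v}\ne0$ and $Q_1$ is strictly increasing, $t_1=t_2$. Redefine

$$
g_1=\big(q_1+t_1/s_1-1,\ (D_1-t_1w_1)_S\big).
$$

By (4), $z_1=z_2$. Thus in every graph of type I, all $z_j$ coincide on nearby equivalent pairs.

**One step.** Choose $r$ so that each $(\phi,\chi_j)$ is uniformly bi-Lipschitz on balls of radius $2r$ centered in $\Theta$. Then choose $b$ and $\eta$ sufficiently small relative to $r$. The output is bounded, so we may assume $T\le m$. For the analysis, replace $\omega^n$ by $0$ whenever $|\omega^n|>b$. This preserves (9), and it alters the run with probability at most $CT/m$.

Put $z^n=(x^n,g^n)=z_{j_{n+1}}(\theta^n,\hat\theta^n)$, with $j_{T+1}=j_T$. Suppose that $|z^{n-1}|\le b$ and $|\hat\theta^{n-1}-\theta^{n-1}|\le r/4$. There is a unique nearby $\tilde\theta$ equivalent to $\theta^n$ with

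$$
z_{j_n}(\theta^n,\tilde\theta)=z^{n-1}.
$$

Mechanism $j_n$ has not changed, so $\chi_{j_n}(\tilde\theta)=\chi_{j_n}(\hat\theta^{n-1})$. Also $|\tilde\theta-\hat\theta^{n-1}|\le r/2$. Step 2 is a nearest-point projection onto an embedded manifold that contains $\phi(\tilde\theta)=\phi(\theta^n)$. Hence $\hat\theta^n$ is a smooth function of $\omega^n$ that equals $\tilde\theta$ at $\omega^n=0$. Its first two derivatives are uniformly bounded, by compactness. It follows that

$$
|\hat\theta^n-\theta^n|\le C(|z^{n-1}|+|\omega^n|)\le r/4,\qquad
z^n=z_{j_{n+1}}(\theta^n,\tilde\theta)+\zeta^n. \tag{11}
$$

By (9), the conditional mean and conditional second moment of $\zeta^n$ given the past are $O(1/m)$.

**Accumulation.** Stop the analysis at the first $n$ with $|z^n|>b$ or, in type II, with $|x^n|>b/T$. Let $M$ be the largest norm of a partial sum of the $\zeta^n$ up to this time or $T$, whichever comes first. Doob's inequality gives

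$$
\mathsf EM^2\le C(T/m+T^2/m^2)\le CT/m .
$$

In type I, $z^n=z^{n-1}+\zeta^n$, so $|z^n|\le M$.

In type II, (10) and the stopping rule give $\max_n|x^n|\le M+Cb\max_n|x^n|$. For small $b$, this yields $\max_n|x^n|\le2M$. Then (10) gives $\max_n|g^n|\le CTM$.

By Markov's inequality, the analysis stops with probability $O(T/m)$ in type I and $O(T^3/m)$ in type II. On the remaining event, (11) bounds the mean square error by the same orders. This proves both upper bounds. ∎

### 4.2 Upper Bound for Type III

In Step 2, drop the equality constraint and minimize $|\phi(\theta)-\hat\phi^n|+|\theta_{j_n}-\hat\theta^{n-1}_{j_n}|$. By Lemma 2, each $(\phi,\theta_j)$ is uniformly bi-Lipschitz on small balls. If the previous error is at most $r/2$, then $\theta^n$ is feasible, and

$$
|\hat\theta^n-\theta^n|\le C\big(|\hat\theta^{n-1}-\theta^{n-1}|+|\omega^n|\big).
$$

The final error is therefore at most $C^T\sum_n|\omega^n|$ whenever this quantity is at most $r/2$. Since the output is bounded, (9) gives the claim. ∎

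## 5. Lower Bounds

Fix a box $\mathcal B\subset\Theta$ of diameter at most $\eta$, centered at $\theta^*$. Keep the assignments of the remaining predictors fixed. We build two paths in $\mathcal B$ with the same start and the same relays. The Kullback–Leibler divergence between their data is at most

$$
Cm\sum_n|\phi(\theta^n)-\phi(\theta'^n)|^2. \tag{12}
$$

If (12) is at most $1$, Le Cam's two-point method [14, Ch. 2] gives $\mathcal R\ge c|\mu_p(\theta^T)-\mu_p(\theta'^T)|^2$. Shorter paths are padded with idle steps at the start.

Any two points of $\mathcal B$ are joined by a *double step*: first change all mechanisms except $1$, using relay $1$, and then change mechanism $1$, using relay $2$. We also write $\Gamma_a\theta=(au_j,a^2s_j)_j$. This rescales $Y$, so it preserves $\phi$ and multiplies $\mu_p\neq0$ by $a$.

### 5.1 Types IV, I and II

**Type IV.** By Lemma 2 and (R2), some $(\phi,\theta_j)$ has constant rank and a nontrivial kernel near $\theta^*$. So $\mathcal B$ contains an equivalent $\theta'\ne\theta^*$ with $\theta_j'=\theta_j^*$. It is reachable in one step, and its predictor differs by Lemma 1.

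**Type I.** Let $N=\lfloor T/2\rfloor$ and $\varepsilon=c\min\{1,\sqrt{N/m}\}$. The first path stays at $\theta^*$. The second visits $\Gamma_{1+k\varepsilon/N}\theta^*$, for $k=0,\dots,N$, by double steps. Its $\phi$ is always within $C\varepsilon/N$ of $\phi(\theta^*)$, so (12) is at most $Cm\varepsilon^2/N\le1$. The final predictors differ by order $\varepsilon$.

**Type II.** There are children $j,k$ and a mechanism $i\notin\{j,k\}$ such that $\ell_j(\tau)-\ell_k(\tau)$ has a nonzero coefficient on $1/s_i$. If $\tau$ is not constant, take $\tau_j\ne\tau_k$ and $i=0$. Otherwise $p\ge3$, and we take $(j,k,i)=(1,3,2)$.

Obtain $\theta^+$ from $\theta^*$ by multiplying $u_i$ and $s_i$ by a fixed factor close to, but different from, $1$. This leaves every $w_l$ unchanged. Fix an admissible $\dot D_0$ for $t=\tau$, and let $V(\theta,a)$ be the kernel vector (8) with $\dot q_0=a$. Write $\ell^*$ and $\ell^+$ for $\ell(\tau)$ at $\theta^*$ and $\theta^+$, and put

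$$
a_1=\tfrac12(\ell_j^*-\ell_j^+),\qquad a_2=a_1+\tfrac12(\ell_k^+-\ell_k^*)\neq0 .
$$

Both of the following paths admit the relays $j$ and $k$, in that order:

$$
\theta^*\to\theta^+\to\theta^*,\qquad
\theta^*+\varepsilon V(\theta^*,0)\ \to\ \theta^++\varepsilon V(\theta^+,a_1)\ \to\ \theta^*+\varepsilon V(\theta^*,a_2).
$$

The second path ends within $O(\varepsilon^2)$ of the image of its starting point under $\Gamma_{1+a_2\varepsilon}$. Move to that image by a double step. Throughout these four steps, the two values of $\phi$ differ by $O(\varepsilon^2)$. The cycle can be repeated, with the accumulated rescaling applied to the second path.

Take $N=\lfloor T/6\rfloor$ and $\varepsilon=c\min\{1/N,\sqrt{N/m}\}$. First move the second path from $\theta^*$ to $\theta^*+\varepsilon V(\theta^*,0)$ in $N$ equal double steps. Then run $N$ cycles. Since $N\varepsilon\le c$, both paths stay in $\mathcal B$. Every discrepancy in $\phi$ is $O(\varepsilon/N+\varepsilon^2)=O(\varepsilon/N)$, so (12) is at most $1$.

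The final predictors differ by at least $c'N\varepsilon-C\varepsilon$, for a constant $c'>0$. For $T\ge T_0$ this gives $\mathcal R\ge c\min\{1,T^3/m\}$. ∎

### 5.2 Type III

Here a discrepancy must grow to constant size without being seen, so first-order equivalence is not enough. We construct exactly equivalent paths.

**Step 1: a direction.** Choose a nonzero $\tau\in\mathcal N$ at $\theta^*$, with $\tau_1=0$ if possible. If this is impossible, then $\mathcal N=\mathbb R\tau$. In either case $|\tau_1|,\dots,|\tau_p|$ are not all equal. Let $h\ge1$ be the first index with $|\tau_h|\ne|\tau_{h+1}|$, and put

$$
t(\varepsilon_1,\varepsilon_2)=(\varepsilon_1\tau_1,\dots,\varepsilon_1\tau_h,\ \varepsilon_2\tau_{h+1},\dots,\varepsilon_2\tau_p).
$$

We claim that

$$
\tau_1\neq0\ \Longrightarrow\ \tau_{i^*}+\tau_{j^*}\ne0\ \text{ for some }2\le i^*<j^*\le p. \tag{13}
$$

Suppose not. Then $|\tau_2|=\dots=|\tau_p|\ne|\tau_1|$, and $L_j(\tau)=\tau_jw_0+(\tau_1+\tau_j)w_1$ for $j\ge2$. Apply (1) to the pairs $(0,j)$ and $(1,j)$. It shows that $w_1$ vanishes off $F_0\cup F_j$ and that $w_0$ vanishes off $F_1\cup F_j$. These are exactly the conditions for $(1,0,\dots,0)\in\mathcal N$. Since $\mathcal N$ is a line, the graph would be of type II. This proves (13).

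**Step 2: the support constraints.** The first path will keep $s=s^*$. By Lemma 1, an equivalent pair is then specified by $(w,q_0,D_0,t)$. Call $(w_{0,v},\dots,w_{p,v})$ *column $v$*, and call $j$ a *hole* of this column if $v\notin F_j$. We need $D_{j,v}=0$ at every hole.

For $k<l$, equations (2)–(4) give

$$
D_l-D_k+t_kw_k=G_{kl}:=(Q_k(t_k)-q_l)\mu_k+\sum_{k<i<l}(\rho_i-q_l)(\mu_i-\mu_{i-1}). \tag{14}
$$

Choose $D_{0,v}$ to satisfy the constraint at the first hole. The remaining constraints are then $G_{kl,v}=0$ for consecutive holes $k<l$.

The form $G_{kl,v}$ is linear in $W_{k,v}$ and the *inner entries* $w_{i,v}$, $k<i<l$. Its coefficients are smooth functions of $(q_0,t)$ alone. By (5), up to $O(|t|^2)$ in each coefficient, it equals

$$
-\tfrac12\Big[(t_l-t_k)W_{k,v}+\sum_{k<i<l}(t_i+t_l)w_{i,v}\Big]. \tag{15}
$$

We use these forms only when no hole lies strictly between $k$ and $l$, and we use $k=0$ only when $0$ is a hole. If $v\notin\bar F_k$, then $W_{k,v}=0$ identically and we omit that variable. By (R1), all remaining variables are nonzero at $\theta^*$.

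Call the form *null* if all their coefficients in (15) vanish at $t=\tau$. We need two facts.

*(i) A null form vanishes exactly, for every $t=t(\varepsilon_1,\varepsilon_2)$.* Nullity says that $\tau_i=-\tau_l$ for the inner indices, and that $\tau_k=\tau_l$ if $W_{k,v}$ is present. These indices are consecutive and have equal $|\tau_i|$. They therefore lie on one side of the cut between $h$ and $h+1$, so $t$ satisfies the same relations. By (2) and (3), every inner $\rho_i$ equals $q_l$. So does $Q_k(t_k)$ if $W_{k,v}$ is present. Hence coordinate $v$ of (14) vanishes.

*(ii) A non-null form between consecutive holes has a nonzero coefficient in (15), at $t=\tau$, on an inner entry with $i\ge2$.* Indeed, (15) vanishes at $(\tau,w^*)$ by (1), and its variables are nonzero there. So at least two coefficients are nonzero. The last one belongs to an inner entry with $i\ge2$, because $W_{0,v}$ is absent when $k=0$. Call this entry the *pivot*.

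Thus, when $t=t(\varepsilon_1,\varepsilon_2)$ is small and $\varepsilon_1/\varepsilon_2$ is near $1$, all constraints can be met by solving for the pivots from left to right. Starting from $w^*$, with $t=\varepsilon\tau$, this produces *reference columns* $w^\circ(\varepsilon,q_0)=w^*+O(\varepsilon)$.

**Step 3: enlarging the discrepancy.** Fix a small $\delta>0$ and let $\varepsilon'=(1+\delta)\varepsilon$. Start from the reference columns and make two moves:

$$
t(\varepsilon,\varepsilon)\ \xrightarrow{\ \text{relay }1\ }\ t(\varepsilon,\varepsilon')\ \xrightarrow{\ \text{relay }p\ }\ t(\varepsilon',\varepsilon').
$$

If $\tau_1=0$, then $\tau_1=\dots=\tau_h=0$, and we omit the second move.

A move with relay $j$ must preserve $t_j$, $q_j$, $w_j$ and $D_j$. The value $t_j$ is preserved by construction. Since $q_j=q_0+O(\varepsilon)$ and $\partial q_j/\partial q_0=1+O(\varepsilon)$, an adjustment of $q_0$ by $O(\varepsilon)$ preserves $q_j$. We then treat each column separately, never changing $w_{j,v}$.

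- *The column has no holes.* Keep it, and adjust $D_{0,v}$ by $O(\varepsilon)$ to preserve $D_{j,v}$.
- *The relay $j$ is a hole, or $j=1$ and $0$ is a hole.* Solve for the pivots. Then $D_{j,v}=0$ before and after the move.
- *The relay is $1$ and the first hole is $l\ge2$.* Here $D_{1,v}=t_1w_{1,v}-G_{1l,v}$. If this form is not null, preserve its value by solving for $w_{0,v}$ or an inner entry, whichever has a nonzero coefficient in (15). Then solve for the pivots.
- *The relay is $p$ and the last hole is $k<p$.* First solve for the pivots. Now $D_{p,v}=G_{kp,v}$. If this form is not null, preserve its value by solving for an inner entry with a nonzero coefficient in (15). If there is none, solve instead for a common factor multiplying $w_{0,v},\dots,w_{k,v}$. This is possible because $W_{k,v}\ne0$. It preserves the earlier constraints because they are homogeneous.

Each operation solves one scalar linear equation. After division by $\varepsilon$, its leading coefficient is bounded away from zero and its residual is $O(\delta+\varepsilon)$. So the columns stay within $O(\delta+\varepsilon)$ of $w^*$.

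**Step 4: restoring the columns.** Keep $t$ and $q_0$ fixed. If column $v$ has a hole $j\ge1$, replace it by its new reference column, using relay $j$. Mechanism $j$ is unchanged in both models, since $u_{j,v}=u'_{j,v}=0$. Columns without holes have not moved.

It remains to treat a column whose only hole is $0$. Its entries are unconstrained, and $D_{j,v}=G_{0j,v}$. It can have moved only in the second move of Step 3, so (13) applies. Using relay $j^*$, reset $w_{1,v}$ to $w^*_{1,v}$ and solve for $w_{i^*,v}$ to preserve $D_{j^*,v}$. Then reset the other entries using relay $1$, which is allowed because $D_{1,v}=0$.

**Step 5: iteration.** Steps 3 and 4 form a cycle of at most $2d+2$ steps. It begins and ends at reference columns, and it multiplies $\varepsilon$ by $1+\delta$. It changes $q_0$ and $D_0$ by $O(\varepsilon)$.

Start with $q_0=1$, $D_{0,S}=0$ and $\varepsilon=c/\sqrt m$. Both models are then within $O(\varepsilon)$ of $\theta^*$ and can be reached from it by a double step. This double step contributes at most $1$ to (12), and all later steps contribute zero.

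By summing a geometric series, both paths stay within $C(\delta+\varepsilon/\delta)$ of $\theta^*$. Fix $\delta$ small and then $\varepsilon_0$ small. The cycles can be repeated inside $\mathcal B$ until time runs out or $\varepsilon$ exceeds $\varepsilon_0$. At the end, (3) gives

$$
|\rho_{h+1}-\rho_h|=|Q_h(-t_{h+1})-Q_h(-t_h)|\ge c\varepsilon .
$$

By (6), the predictors differ by at least $c\varepsilon$. Hence $\mathcal R\ge c\min\{1,e^{cT}/m\}$, and Theorem 1 is proved. ∎

## 6. One Change at a Time

*Proof of Theorem 2(a).* If $\bar F_{p-1}\subseteq F_p$, apply Lemma 1 with $q_0=1$, $D_0=0$ and only $t_p\neq0$. The resulting equivalent model respects $\mathcal G$, differs only in mechanism $p$, and has a different predictor. So $\mathcal R\ge c$.

Otherwise choose $v\in\bar F_{p-1}\setminus F_p$. Merge mechanisms $0,\dots,p-1$ into the single mechanism $(\mu,P)=(\mu_{p-1},P_{p-1})$, with support $\bar F_{p-1}$. This gives a model with one child, the observed vector $\phi_p$, and the same predictor. For an equivalent pair, (2) and $D_{p,v}=0$ give

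$$
q_p=\mu_v'/\mu_v,\qquad t_p=q_pP-P'/q_p,\qquad D_p=\mu'-q_p\mu. \tag{16}
$$

So the discrepancy $(q_p,t_p,D_p)$ can be computed from either of the two mechanisms. At each step, one of them is known to be unchanged.

Put $S'=\bar F_{p-1}\cap F_p$. The calculation in Lemma 2 shows that $\mathrm d\phi_p$ has a kernel of constant dimension $2+|S'|$ in the merged model. Its fibers have coordinates $(q_p-1,t_p,D_{p,S'})$. Run Algorithm 1 on this model, copying $(u_{p,p},u_{p,S'},s_p)$ or $(\mu_v,\mu_{S'},P)$ according to which mechanism is unchanged. By (16), the two sets of error coordinates coincide on equivalent pairs. The type I argument of Section 4.1 therefore gives $\mathcal R\le CT/m$.

The type I lower bound also applies, with each double step replaced by $p+1$ single changes. ∎

*Proof of Theorem 2(b).* Suppose the Jacobian for a pair of mechanisms $i,j$ is not injective. By (R2), there are nearby distinct equivalent parameters $\theta,\theta'$ that differ only in these mechanisms. Their predictors differ by Lemma 1. Both are one step from the parameter obtained from $\theta$ by replacing $\theta_j$ with $\theta_j'$. So $\mathcal R\ge c$.

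Now suppose all these Jacobians are injective. Then $\bar F_{p-1}\not\subseteq F_p$, by the first paragraph of the proof of (a). Take two admissible paths from $\theta^0$. Put $\delta_n=|\phi(\theta^n)-\phi(\theta'^n)|$, and let $z^n=(q_p-1,t_p,D_p)$ at time $n$. While the paths are within a small distance $r$, we claim that

$$
|z^n-z^{n-1}|\le C(\delta_{n-1}+\delta_n).
$$

There are three cases.

- If neither path changes mechanism $p$, then $z^n=z^{n-1}$.
- If neither path changes any other mechanism, the claim follows from (16), which holds up to $O(\delta_n)$ at time $n$.
- Otherwise one path changes mechanism $p$ and the other changes some $i\ne p$. For small $r$ and $\eta$, injectivity of the Jacobian for this pair bounds both changes by $C(\delta_{n-1}+\delta_n)$.

No vector is hidden from child $p$. Such a vector would make $\sum_{1\le i<p}t_iw_i$ vanish on coordinates $1,\dots,p$, and triangularity forces $t=0$. Lemma 2 therefore gives $|\theta^n-\theta'^n|\le C(|z^n|+\delta_n)$. For $\eta\le r/4$, induction yields

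$$
|\theta^T-\theta'^T|\le C\sum_{n=1}^T\delta_n
$$

whenever the right side is at most $r/2$.

Let $\theta'$ be an admissible path minimizing $\sum_n|\phi(\theta'^n)-\hat\phi^n|$. Then $\sum_n\delta_n\le2\sum_n|\omega^n|$. Compactness of $\Theta$ and (9) give $\mathcal R\le CT^2/m$. ∎
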